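\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{On the chaotic window of the survey-propagation equations for random $K$-satisfiability at large $K$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this note we follow the survey-propagation equations on the infinite random tree deep into the unsatisfiable phase, for $K$ larger than an absolute constant. We prove that, at clause densities $\alpha\ge 2^{K-1}$, the iteration started from balanced surveys goes through two sharp transitions. Below $\alpha_U$ the surveys forget the boundary condition. Between $\alpha_U$ and $\alpha_D$ their distribution converges, but the individual surveys are chaotic. Above $\alpha_D$ the fields diverge, and no distributional solution is left in which, on average, at least two thirds of the variables are frozen. Both thresholds are asymptotic to $4^K/(eK^2)$, and $\alpha_D/\alpha_U=1+2/K^2+O(K^{-3})$.
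\end{abstract}

\section{Introduction}

Survey propagation \cite{MPZ} is now well understood near the satisfiability threshold. Its distributional iteration converges in an interval of bounded length around the threshold. This was proved by Ding, Sly and Sun \cite{DSS} for large $K$ and by Achlioptas and Vorobyev \cite{AV1} for every $K\ge3$. The limit gives the exact value of the threshold \cite{DSS,AV2}.

Much less is known about the way in which the equations break down. Parisi \cite{P} ran two copies of the population dynamics for $K=3$, with the same random choices. The copies merged below $\alpha_U\approx4.36$. For $\alpha>\alpha_U$, ``but not too large'', they reached the same distribution and stayed apart. The linearized test is the iteration instability of \cite{MPR,MMZ}, where it serves to check the cavity solution. We know of no proof, for any $K$, that this chaotic phase exists, and of no prediction for its location at large $K$.

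Here we ask what ``not too large'' means. Does the chaotic phase end, how wide is it, and what comes after it? We answer these questions for large $K$. The solution stays stable up to a density of order $4^K/K^2$, roughly the square of the satisfiability threshold. It is then chaotic in a window of relative width about $2/K^2$, at the end of which it disappears.

Section 2 recalls the equations and finds the answer by a heuristic computation. Section 3 contains the precise statements and their proofs. The last section lists what remains open.

\section{The survey equations and a heuristic computation}

\subsection{The equations on the random tree}

We put
\[
n=K-1,\qquad d=K\alpha,\qquad a=d/4^K,\qquad \ell(z)=-\log(1-z).
\]
Below each variable of the tree there are clauses of two kinds: those where it has the same sign as in the clause above it ($+$), and those where it has the opposite sign ($-$). Their numbers are independent Poisson variables of mean $d/2$. Below each clause there are $n$ variables.

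A survey $(s_T,s_I,s_F)$ gives the probabilities that a variable is forced to satisfy the clause above it, is free, or is forced to violate it. Only $p=s_F$ is passed upwards. A clause sends a warning with probability $\eta=p_1\cdots p_n$. Let $x_\pm$ be the sum of $\ell(\eta)$ over the clauses of kind $\pm$ below a variable. The survey equations are
\begin{equation}\label{SP}
(s_T,s_I,s_F)=\frac{(e^{x_+}-1,\ 1,\ e^{x_-}-1)}{e^{x_+}+e^{x_-}-1}.
\end{equation}

All survey laws are laws on $[0,1)$, and convergence means weak convergence on $[0,1)$. If the incoming $p$'s are independent with law $P$, we call $T_dP$ the law of $s_F$. A \emph{solution} is a fixed point of $T_d$. We write $P_t=T_d^tP_0$, and to a law $P$ we attach the numbers
\[
b_k=\E p^k,\qquad q=4b_2-1,\qquad \gamma=\tfrac12 d\,b_1^n,\qquad v=\tfrac14 d\,b_2^n=a(1+q)^n .
\]

We say that $P_0$ is \emph{balanced} if it has mean $1/2$ and variance at most $1/(16K)$. The starting point $\delta_{1/2}$ of \cite{DSS,AV1} is an example. We say that $P_0$ \emph{runs away} if, for some $t_0$,
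\[
P_t\{p:\ \ell(p)\ge3^{t-t_0}\}\ge 2/5\qquad\text{for all }t\ge t_0 .
\]
A solution cannot run away.

\subsection{Two copies on the same tree}

Let $\Phi_t(\bz)$ be the value of $p$ at the root when the variables at depth $t$ have the values $\bz=(z_i)$. We take two boundary conditions such that the $(z_i,\tilde z_i)$ are independent copies of an exchangeable pair $(z,\tilde z)$ with marginal $P_0$, independent of the tree. Their distance at the root is\footnote{This is the distance of \cite{P} for an infinite population, restricted to the component $s_F$. By the symmetry between $s_T$ and $s_F$, the distance between the full vectors lies between $2D(t)$ and $6D(t)$ for $t\ge1$.}
\[
D(t)=\E\big(\Phi_t(\bz)-\Phi_t(\tilde\bz)\big)^2 .
\]

A solution $P$ is \emph{endogenous} if $D(t)\to0$ when $z,\tilde z$ are independent with law $P$. Equivalently, the survey at the root is a function of the tree alone \cite{AB}. We call $P$ \emph{chaotic} if there is $D_*>0$ such that $\liminf_t D(t)\ge D_*$ for every exchangeable pair with $D(0)>0$ and $P_t\to P$. In this case arbitrarily small perturbations of the boundary grow to a fixed size.

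\subsection{The Gaussian approximation}

Suppose that $a$ is of order $1/n$. Then $s_I$ is negligible, and $(x_--x_+)/2$ is a sum of many small terms, with variance close to $v$. For a standard Gaussian $Z$ define
\[
Q(v)=\E\tanh^2(\sqrt vZ),\qquad S(v)=\E\cosh^{-4}(\sqrt vZ).
\]
We expect the iteration to reduce to $v\mapsto a(1+Q(v))^n$. The relevant functions are
\[
A(v)=\frac{v}{(1+Q(v))^n},\qquad \mu(v)=\frac{nvQ'(v)}{1+Q(v)},\qquad \Lambda_0(v)=\frac{nvS(v)}{1+Q(v)} .
\]
The fixed points satisfy $a=A(v)$, and the slope of the map there is $\mu=1-vA'/A$. The distance between two close copies should be multiplied by $\Lambda_0$ at each step, as in the de Almeida--Thouless computation \cite{AT}. Chaos should therefore start at $\Lambda_0=1$, and the solution should end at $\mu=1$.

This argument is only a guide, but the following facts about the functions are exact and will be used. The functions $Q$ and $S$ are smooth, $Q$ is increasing, $Q(v)\le v$, and
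\[
Q=v-2v^2+\tfrac{17}3v^3+O(v^4),\qquad S=1-2v+O(v^2).
\]
Hence $\mu=nv(1-5v+O(v^2))$ and $\Lambda_0=nv(1-3v+O(v^2))$. On $[0,4/n]$ both have derivative $n(1+o(1))$. For large $n$ this interval thus contains unique points with $\Lambda_0(v_U)=1$ and $\mu(v_D)=1$, and
\[
nv_U=1+3/n+O(n^{-2}),\qquad nv_D=1+5/n+O(n^{-2}).
\]
The function $A$ increases on $[0,v_D]$ and decreases on $[v_D,4/n]$. Since $\log(1+Q)=v-\frac52v^2+8v^3+O(v^4)$, for $nv=1+\zeta/n$ with $\zeta$ bounded we get
\begin{equation}\label{EXP}
\begin{aligned}
\log\big(nA(v)\big)&=-1+\frac5{2n}+\frac{9-(\zeta-5)^2}{2n^2}+O(n^{-3}),\\
\Lambda_0(v)&=1+\frac{\zeta-3}n+O(n^{-2}).
\end{aligned}
\end{equation}

\section{The two transitions}

From now on $C$ denotes an absolute constant, and $\eps$ a quantity $Ce^{-cK}$ with $c>0$ absolute. Both may change from line to line, so that powers of $n$ are absorbed in $\eps$. The symbol $o(1)$ refers to $K\to\infty$. We assume that $K$ is large, except in Lemmas \ref{GAUSS}, \ref{RUN} and \ref{TWO}, which hold for all $K\ge3$.

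\subsection{Five statements}

\begin{theorem}
There is $K_0$ such that for every $K\ge K_0$ there are two densities
\begin{align*}
\alpha_U&=\frac{4^K}KA(v_U)\,(1+O(\eps))=\frac{4^K}{eK^2}\exp\Big(\frac7{2K}+\frac{11}{2K^2}+O(K^{-3})\Big),\\
\alpha_D&=\frac{4^K}KA(v_D)\,(1+O(\eps))=\frac{4^K}{eK^2}\exp\Big(\frac7{2K}+\frac{15}{2K^2}+O(K^{-3})\Big)
\end{align*}
with the following properties.
\begin{enumerate}
\item For $2^{K-1}\le\alpha\le\alpha_D$ there is a solution $P^*_\alpha$, of mean $1/2-O(\eps)$, such that $P_t\to P^*_\alpha$ for every balanced $P_0$.

\item For $2^{K-1}\le\alpha<\alpha_U$ this solution is endogenous. Whenever $P_t\to P_\alpha^*$, the survey $\Phi_t(\bz)$ converges in $L^2$ to a function of the tree that does not depend on $P_0$. If also $\E\ell(z)^2<\infty$, then $D(t)\to0$ exponentially fast.

\item For $\alpha_U<\alpha\le\alpha_D$ every solution of mean at least $1/3$ is chaotic, and none of them is endogenous. This applies in particular to $P^*_\alpha$.

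\item For $\alpha>\alpha_D$ every $P_0$ of mean at least $1/3$ runs away. In particular there is no solution of mean at least $1/3$.

\item Let $\alpha_1=4^{K-1}/(Kn)$. There is a strictly decreasing function $\lambda$ on $[\alpha_1,\alpha_D]$, positive below $\alpha_U$ and negative above it. For $\alpha_1\le\alpha<\alpha_U$ we have $D(t)=e^{-\lambda(\alpha)t+o(t)}$, provided that $P_t\to P_\alpha^*$, $\E\ell(z)^2<\infty$ and $D(0)>0$. For fixed $\theta>0$,
\[
\lambda\big(\alpha_D(1-2\theta/K^2)\big)=\frac{2(\sqrt\theta-1)+o(1)}K .
\]
\end{enumerate}
\end{theorem}

For a solution, a mean of at least $1/3$ is the same as $\E s_I\le1/3$. Some condition of this kind is necessary, because the trivial solution $\delta_0$ exists at all densities.

The Gaussian approximation alone would leave a small undecided interval around each threshold. We remove these intervals by finding an order on survey laws that the exact iteration preserves, and along which the exact stability exponent is monotone.

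\subsection{Small and large fields}

We put $h=x_--x_+$.

\begin{lemma}\label{GAUSS}
For all $d$ and $P$ we have $\E s_I\le\E e^{-x_+}=e^{-\gamma}$ and $b_1(T_dP)=(1-\E s_I)/2$. Moreover
\[
|q(T_dP)-Q(v)|+|16\,\E s_F^2(1-s_F)^2-S(v)|\le C(e^{-\gamma}+d\,b_3^n).
\]
\end{lemma}

\begin{proof}
The first assertions follow from $s_I\le e^{-x_+}$, the Poisson exponential formula, and the symmetry between $s_T$ and $s_F$.

The characteristic function of $h$ is $e^{-\Psi(\xi)}$, where $\Psi(\xi)=d\,\E[1-\cos(\xi\ell(\eta))]$. Treating $\eta\le1/2$ and $\eta>1/2$ separately, we see that
\[
|1-\cos(\xi\ell(\eta))-\xi^2\eta^2/2|\le C(1+\xi^4)\eta^3 .
\]
Therefore $|e^{-\Psi(\xi)}-e^{-2v\xi^2}|\le C(1+\xi^4)d\,b_3^n$. For the Schwartz functions $g=\cosh^{-2}$ and $g=\cosh^{-4}$, Fourier inversion gives $|\E g(h/2)-\E g(\sqrt vZ)|\le Cd\,b_3^n$. It remains to note that $h$ is symmetric and that $s_F\le\frac12(1+\tanh(h/2))\le s_F+s_I$.
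\end{proof}

\begin{lemma}\label{RUN}
There is an absolute constant $C_0$ such that $P_0$ runs away if $d\ge C_0(5/2)^n$ and $v(P_0)\ge C_0\log^2n$.
\end{lemma}

\begin{proof}
We use the inequality of Le Cam and Esseen \cite[Ch.~III]{Pe}: an infinitely divisible variable with L\'evy measure $\Pi$ falls in any given interval of length $L$ with probability at most $C(\int\min(y^2/L^2,1)\,d\Pi(y))^{-1/2}$. In our case it gives
\begin{equation}\label{ESS}
\Pr(|h|\le L)\le C\big(d\,\E\min(\ell(\eta)/L,1)^2\big)^{-1/2}.
\end{equation}
Since $h$ is symmetric and $\ell(s_F)\ge h$, we have $\Pr(\ell(s_F)\ge L)\ge2/5$ whenever the right side is at most $1/5$.

Take first $L=2\log n\ge1$. The minimum is at least $\eta/L$, so the right side is at most $CL/\sqrt v\le1/5$.

Suppose now that $P_t\{\ell(p)\ge L\}\ge2/5$ for some $L\ge2\log n$. With probability at least $(2/5)^n$ we have $1-\eta\le ne^{-L}$, and so $\ell(\eta)\ge L/2$. The right side of (\ref{ESS}), with $3L$ in place of $L$, is then at most $6C(d(2/5)^n)^{-1/2}\le1/5$. Thus $L$ triples at each step.
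\end{proof}

\begin{lemma}\label{TRAP}
Suppose that $a\ge1/(4n)$, that $b_1(P_0)\ge1/3$, and that $P_0$ does not run away. Then $a<1/(2n)$, and for all $t\ge1$ the law $P_t$ satisfies
\[
1/2-\eps\le b_1\le1/2,\qquad v<4/n,\qquad q\le2.8/n .
\]
\end{lemma}

\begin{proof}
If $b_1\ge1/3$ then $\gamma\ge(4/3)^n/(2n)$. The bounds on $b_1$ follow by induction from Lemma \ref{GAUSS}.

By Lemma \ref{RUN} we have $v_t=v(P_t)\le n^3$ for all $t$, and so $(1+q)^n\le4n^4$. For $t\ge1$ the variance of $P_t$ is therefore $o(1)$. This gives $b_2=1/4+o(1)$, $b_3\le1/7$ and $d\,b_3^n=4v_t(b_3/b_2)^n\le\eps$. By Lemma \ref{GAUSS},
\begin{equation}\label{ONE}
v_{t+1}=a(1+Q(v_t))^n(1+O(\eps))=v_t\,\frac a{A(v_t)}\,(1+O(\eps)).
\end{equation}

From $\log(1+Q(v))\ge0.9\min(v,n^{-1/2})$ we obtain $nA\le0.41$ on $(0,n^3]$ and $nA\le0.11$ on $[4/n,n^3]$. If $a\ge1/(2n)$, or if $v_t\ge4/n$ for some $t\ge1$, then $v_t$ would grow by a factor at least $1.2$ at every later step. This contradicts $v_t\le n^3$. Finally $(1+q)^n=v/a<16$ gives the bound on $q$.
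\end{proof}

In view of this lemma we define
\[
\cR=\{P:\ 1/2-n^{-2}\le b_1\le1/2,\ \ q\le3/n\}.
\]
We call $(d,P)$ \emph{admissible} if $P\in\cR$, $\alpha\ge2^{K-1}$ and $a\le1/(2n)$. These densities split into a \emph{lower range}, where $a\le1/(4n)$ (that is, $\alpha\le\alpha_1$), and an \emph{upper range}, where $a\ge1/(4n)$. Admissible pairs have
\[
b_3\le1/7,\qquad\gamma\ge K/3,\qquad(1-o(1))\,a\le v\le e^3a .
\]
For them the errors in Lemma \ref{GAUSS} are $O(\eps)$, equation (\ref{ONE}) holds, and $T_dP$ has mean between $1/2-\eps$ and $1/2$.

\subsection{The response to a change of the law}

For a $C^3$ function on $[0,1)$ let
\[
\|f\|=\max_{0\le k\le3}\ \sup_z\,(1-z)^k|f^{(k)}(z)| .
\]
This is equivalent to the $C^3$ norm in the variable $\ell(z)$, and $\|fg\|\le C\|f\|\|g\|$. For two laws let $\|\tilde P-P\|=\sup_{\|f\|\le1}|\int f\,d(\tilde P-P)|$. This distance is at most $2$. It is complete and induces weak convergence, as one sees by smoothing the test functions of the bounded Lipschitz distance in the variable $\ell$.

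Write $\partial_\pm=\partial/\partial x_\pm$. We call a function $\psi(x_+,x_-)$ on $[0,\infty)^2$ \emph{regular}, with constant $B$, if its derivatives of orders $0$ to $3$ are bounded by $B$ and
\[
|(\partial_++\partial_-)\psi|\le Be^{-x_+}.
\]
Products of regular functions are regular. Shifting the argument by a nonnegative vector does not increase the constant. From (\ref{SP}) we find
\begin{equation}\label{DER}
\begin{aligned}
\partial_+\ell(s_F)&=-s_F,&\partial_-\ell(s_F)&=s_F+s_I,\\
\partial_+s_I&=-s_I(1-s_F),\qquad&\partial_-s_I&=-s_I(s_F+s_I).
\end{aligned}
\end{equation}
Hence $s_I$ is regular with constant $C$, and $f(s_F)$ is regular with constant $C\|f\|$.

The next lemma says that the iteration feels the pair $(d,P)$ almost only through $v$. As in \cite{AV1}, we compare two laws through the effect of one additional warning.

\begin{lemma}\label{RESP}
Let $(d,P)$ and $(\tilde d,\tilde P)$ be admissible, and put $\Delta=|\log(\tilde d/d)|+\|\tilde P-P\|$.
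\begin{enumerate}
\item[(a)] If $G(0)=G'(0)=G''(0)=0$ and $m\in\{n-1,n\}$, then
\[
|\tilde d\,\tilde\E G(p_1\cdots p_m)-d\,\E G(p_1\cdots p_m)|\le\eps\|G\|\Delta .
\]
\item[(b)] If $\psi$ is regular with constant $B$, then $|\tilde\E\psi-\E\psi|\le B(C|\tilde v-v|+\eps\Delta)$.
\item[(c)] We have $\|T_{\tilde d}\tilde P-T_dP\|\le C|\tilde v-v|+\eps\Delta$ and
\[
b_2(T_{\tilde d}\tilde P)-b_2(T_dP)=(1/4+o(1))(\tilde v-v)+O(\eps\Delta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Taylor's formula gives $|G^{(k)}(z)|\le C\|G\|z^{3-k}(1-z)^{-k}$ for $k\le3$. So the function $z\mapsto G(wz)$ has norm at most $Cw^3\|G\|$ for $0\le w<1$. Changing the law of one factor therefore changes the expectation by at most $C7^{1-m}\|G\|\|\tilde P-P\|$. The expectations themselves are at most $C7^{-m}\|G\|$ in absolute value. The claim follows because $d,\tilde d\le4^K$.

(b) Interpolate linearly between the two Poisson intensities of warnings. Let $\E_u$, for $0\le u\le1$, be the corresponding expectation, and let $\mathbf e_\pm$ be the coordinate vectors. The derivative formula for a Poisson process reads
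\[
\frac{\partial}{\partial u}\E_u\psi=\tilde d\,\tilde\E g_u(\eta)-d\,\E g_u(\eta),\qquad
g_u(\eta)=\frac12\sum_\pm\E_u\big[\psi(x+\ell(\eta)\mathbf e_\pm)-\psi(x)\big].
\]
We write $g_u(\eta)=g_u'(0)\eta+\frac12g_u''(0)\eta^2+G(\eta)$. Since $\|G\|\le CB$, the last term contributes $O(\eps B\Delta)$ by (a).

The linear term contributes $2g_u'(0)(\tilde\gamma-\gamma)$. By regularity $2|g_u'(0)|\le Be^{-(1-u)\gamma-u\tilde\gamma}$. The integral of this term over $u$ is thus bounded by
\[
B|e^{-\gamma}-e^{-\tilde\gamma}|\le B\,|\log(\tilde\gamma/\gamma)|\sup_{y\ge K/3}ye^{-y}\le\eps B\Delta .
\]

The quadratic term contributes exactly
\[
(\tilde v-v)\int_0^1\E_u(\partial_+^2+\partial_-^2+\partial_++\partial_-)\psi\ du ,
\]
and the integral is at most $CB$ in absolute value.

(c) The first bound is (b) for $\psi=f(s_F)$. For the second take $\psi=s_F^2$. By (\ref{DER}), the function $(\partial_+^2+\partial_-^2+\partial_++\partial_-)\psi$ is a fixed polynomial in $(s_F,s_I)$, equal to $1/4$ at $(1/2,0)$. The proof of Lemma \ref{GAUSS} applies to $\E_u$ and gives $\E_us_I+\E_u\tanh^2(h/2)=O(1/n)$. The last integral is therefore $1/4+o(1)$.
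\end{proof}

At a fixed density we also have, by the mean value theorem,
\begin{equation}\label{MVT}
|\tilde v-v|\le(4+o(1))\,n\max(v,\tilde v)\,|\tilde b_2-b_2|\le C|\tilde b_2-b_2| .
\end{equation}

\subsection{The end of the solution}

We now prove statements 1 and 4.

\paragraph{The lower range.} The closed set $\{P\in\cR:q\le1/(2n)\}$ contains the balanced laws. On it $nv\le\sqrt e/4<0.42$, so it is invariant by Lemma \ref{GAUSS}. By Lemma \ref{RESP}(c) and (\ref{MVT}), the map $T_d$ contracts the distance $|\tilde b_2-b_2|+n^{-2}\|\tilde P-P\|$ on this set by a factor $1/2$. We let $P_\alpha^*$ be its fixed point.

\paragraph{An order for the upper range.} We define a closed partial order by
\[
P\preceq\tilde P\quad\Longleftrightarrow\quad\tilde b_2-b_2\ge n^{-2}\|\tilde P-P\| .
\]
Every monotone sequence converges, since the norms of its increments sum to at most $n^2$.

Let $d\le\tilde d$ be in the upper range, let $P\preceq\tilde P$ be in $\cR$, and put $\tau=\log(\tilde v/v)=\log(\tilde d/d)+n\log(\tilde b_2/b_2)$. Then
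\begin{equation}\label{TAU}
\tau\ge n^{-2}\Delta,\qquad\frac\tau{5n}\le\tilde v-v\le\frac{C\tau}n .
\end{equation}
The errors $\eps\Delta$ in Lemma \ref{RESP}(c) are thus negligible compared with $\tilde v-v$. After one step the second moments differ by at least $(\tilde v-v)/5$, while the laws are at distance at most $C(\tilde v-v)$. Hence
\begin{equation}\label{MON}
T_dP\preceq T_{\tilde d}\tilde P .
\end{equation}

\paragraph{Orbits that stay in $\cR$ converge.} If $P_t$ and $P_{t+1}$ are comparable for some $t$, the orbit is monotone from then on, by (\ref{MON}). Otherwise $|b_2(P_{t+1})-b_2(P_t)|<n^{-2}\|P_{t+1}-P_t\|$ for all $t$. Lemma \ref{RESP}(c) and (\ref{MVT}) then give
\[
\|P_{t+2}-P_{t+1}\|\le(Cn^{-2}+\eps)\|P_{t+1}-P_t\| .
\]
In both cases the orbit converges. The limit is a solution in $\cR$, because $T_dP$ is continuous on admissible pairs.

\paragraph{The least solution.} In the upper range a solution in $\cR$ has $q=Q(v)+O(\eps)$ and $nv\ge(1+q)^n/4$. This gives first $nq\ge1/4-o(1)$, and then $nq\ge e^{1/4}/4-o(1)>0.3$. A balanced law has $nq\le1/4$. The gap between the second moments exceeds $2n^{-2}$, so every balanced law precedes every such solution.

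Suppose that $\tilde P\in\cR$ is a solution at $\tilde d\ge d$, both in the upper range, and that $P_0$ is balanced. By (\ref{MON}) and induction, $P_t=T_d^tP_0$ precedes $\tilde P$ and stays in $\cR$. It therefore converges to a solution that precedes every such $\tilde P$. Taking $\tilde d=d$ shows that the limit does not depend on $P_0$. We call it $P^*_\alpha$. It is the least solution in $\cR$, and it increases with $\alpha$.

The densities of the upper range that have a solution in $\cR$ thus form an interval containing $\alpha_1$. We define $\alpha_D$ as its right end. The interval is closed, because the monotone limit of $P_\alpha^*$ as $\alpha\uparrow\alpha_D$ is a solution. This proves statement 1.

Let $\alpha>\alpha_D$, and suppose that a law of mean at least $1/3$ does not run away. By Lemma \ref{TRAP}, the density is in the upper range and the orbit lies in $\cR$ for $t\ge1$. It then converges to a solution in $\cR$, which is impossible. This proves statement 4.

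\paragraph{The value of $\alpha_D$.} By Lemma \ref{TRAP} and (\ref{ONE}), in the upper range a solution in $\cR$ satisfies
\begin{equation}\label{FIX}
v<4/n,\qquad a=A(v)(1+O(\eps)).
\end{equation}
In particular $a\le(1+\eps)A(v_D)$. Conversely, let $1/(4n)\le a\le(1-\eps)A(v_D)$, with $\eps$ larger than the error in (\ref{ONE}). Then the set $\{P\in\cR:v\le v_D\}$ contains $\delta_{1/2}$ and is invariant, since $Q$ is increasing. So $P^*_\alpha$ exists and has $v\le v_D$. Together with (\ref{EXP}), this gives the formula for $\alpha_D$.

\subsection{The distance between the two copies}

We now relate $D(t)$ to a linear operator. This operator is a form of the iteration stability criterion of \cite{MMZ}. For recursions with finitely many states, a criterion of this type for endogeny was proved by Warren \cite{W}.

Given $(d,P)$, let $w=p_1\cdots p_{n-1}$ and $U(w,z)=(1-z)/(1-wz)$. For a bounded function $f$ put $\psi_+=s_F^2f(s_F)$ and $\psi_-=(s_F+s_I)^2f(s_F)$, and define
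\[
H_f(\eta)=\frac12\sum_\pm\E\,\psi_\pm(x+\ell(\eta)\mathbf e_\pm),\qquad
\cL f(z)=dn\,\E\big[w^2U(w,z)^2H_f(wz)\big].
\]
The operator $\cL$ is positive, and $\cL1\le dn$. We write $\cL_t$ for the operator of $(d,P_t)$.

We have $\partial\ell(wz)/\partial\ell(z)=wU$. Moreover, when one clause of a Poisson family is singled out, the others keep their law. The chain rule and (\ref{DER}) therefore give
\begin{equation}\label{PATH}
\E\sum_i\Big[\Big(\frac{\partial\ell(\Phi_t)}{\partial\ell(z_i)}\Big)^2f(\Phi_t)\Big]_{z_i=z}=\cL_0\cL_1\cdots\cL_{t-1}f(z).
\end{equation}
The sum runs over the variables at depth $t$, and the other boundary values have law $P_0$. We put $f_0(z)=(1-z)^2$.

\begin{lemma}\label{TWO}
The following hold for every exchangeable pair.
\begin{enumerate}
\item[(a)] $D(t)\le\E(\ell(z)-\ell(\tilde z))^2\ \|\cL_0\cdots\cL_{t-1}1\|_\infty$.
\item[(b)] $D(t+1)\ge\frac1{32}\,d\,e^{-d}\,b_2(P_t)^{n-1}D(t)$.
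\item[(c)] Let $P$ be a solution, with operator $\cL$, and let $\chi_r=\cL^rf_0(0)$. For every $r$ there is $\rho>0$, independent of the pair and of $t$, such that $\|P_t-P\|\le\rho$ and $D(t)\le\rho$ imply $D(t+r)\ge\chi_rD(t)/17$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the tree and write $\Phi=\Phi_t$. Let $\bz^{(i)}$ be $\bz$ with its $i$th coordinate taken from $\tilde\bz$, and let $\bz^{[i]}$ be $\bz$ with its first $i$ coordinates taken from $\tilde\bz$. We start from $D(t)=2\E\,\Phi(\bz)(\Phi(\bz)-\Phi(\tilde\bz))$ and telescope the difference. Exchanging $z_i$ and $\tilde z_i$ in the $i$th term, we get
\begin{equation}\label{ES}
D(t)=\E\sum_i\big(\Phi(\bz)-\Phi(\bz^{(i)})\big)\big(\Phi(\bz^{[i-1]})-\Phi(\bz^{[i]})\big).
\end{equation}
This is the usual identity behind the Efron--Stein inequality; compare \cite{Ch}.

(a) The two factors in (\ref{ES}) have the same law, so $D(t)\le\E\sum_i(\Phi(\bz)-\Phi(\bz^{(i)}))^2$. Since $\ell'\ge1$, the $i$th square is at most $|\ell(z_i)-\ell(\tilde z_i)|$ times the integral of $(\partial\ell(\Phi)/\partial\ell(z_i))^2$ over the interval between $\ell(z_i)$ and $\ell(\tilde z_i)$. The pair $(z_i,\tilde z_i)$ is independent of everything else, and (\ref{PATH}) with $f=1$ gives the claim.

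For the lower bounds we study $\Phi$ as a function of one coordinate. By (\ref{SP}) it is a composition of maps of the three types
\[
y\mapsto wy,\qquad y\mapsto\frac{s_F(1-y)}{1-s_Fy},\qquad y\mapsto\frac{s_F+s_Iy}{1-s_Ty}.
\]
Here $s$ is the survey of a variable on the path to the root, computed without the clause of the path. The second and third types correspond to clauses of kind $+$ and $-$. Whether $\Phi$ is nondecreasing or nonincreasing in $z_i$ thus depends only on the tree.

Since $s_F,s_T<1$, none of these maps has a pole in the closed unit disc. Each sends the disc into itself, because $s_F|1-y|\le|1-s_Fy|$ and $|s_F+s_Iy|\le1-s_T\le|1-s_Ty|$ for $|y|\le1$. The composition therefore has the form $M(y)=M(0)+M'(0)y/(1-\beta y)$ with $-1<\beta<1$. It follows that
\[
|M(y)-M(\tilde y)|\ge\tfrac14|M'(0)|\,|y-\tilde y|\qquad\text{for }y,\tilde y\in[0,1).
\]
Let $\omega_i(\bz)$ be $|\partial\Phi/\partial z_i|$ evaluated at $z_i=0$. The two factors in (\ref{ES}) have the same sign, and so
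\begin{equation}\label{LOW}
D(t)\ge\frac{D(0)}{16}\ \E\sum_i\omega_i(\bz)\,\omega_i(\bz^{[i]}).
\end{equation}
The pair of surveys at the root is again exchangeable. It is thus enough to prove (b) and (c) starting from time $0$.

(b) In (\ref{LOW}) at depth $1$, keep only the term $i=1$ and the event that the root has a single clause, of kind $-$. This event has probability $de^{-d}/2$, and on it $\Phi=z_1\cdots z_n$.

(c) Take any sequence of pairs with $P_0\to P$ and $0<D(0)\to0$. Their joint laws converge to that of $(z,z)$, with $z$ of law $P$. On each finite tree the $\omega_i$ are continuous and nonnegative. By Fatou's lemma, (\ref{LOW}) at depth $r$, and (\ref{PATH}) with $f=f_0$ and $z=0$,
\[
\liminf\frac{D(r)}{D(0)}\ge\frac1{16}\,\E\sum_i\omega_i(\bz)^2=\frac{\chi_r}{16}.
\]
This implies (c).
\end{proof}

\subsection{The onset of chaos}

\paragraph{The operator has almost rank one.} Let $(d,P)$ be admissible, and put $J=dn\,b_2^{n-1}=16nv/(1+q)\le C$. The functions $\psi_\pm$ are regular with constant $C\|f\|$, so $\|H_f\|\le C\|f\|$. We split the operator as
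\[
\cL f(z)=\Theta(f)f_0(z)+dn\,\E R(w,z),
\]
where
\[
\Theta(f)=JH_f(0),\qquad R(w,z)=w^2\big[U^2H_f(wz)-(1-z)^2H_f(0)\big].
\]

The inequality $1-wz\ge\max(1-w,1-z)$ shows that $U$ has norm at most $C$ as a function of either variable. It also shows that $z\mapsto H_f(wz)-H_f(0)$ has norm at most $Cw\|f\|$, and the same with $w$ and $z$ exchanged. Using $U-(1-z)=wzU$, we conclude that
\[
\|R(w,\cdot)\|\le Cw^3\|f\|,\qquad\|R(\cdot,z)\|\le C\|f\| .
\]
Since $b_3\le1/7$, the first bound gives
\begin{equation}\label{RANK}
\|\cL f-\Theta(f)f_0\|\le\eps\|f\| .
\end{equation}

For two admissible pairs we also have
\begin{equation}\label{DIFF}
\big\|(\tilde\cL-\cL)f-(\tilde J-J)H_f(0)f_0\big\|_\infty\le(C|\tilde v-v|+\eps\Delta)\|f\| .
\end{equation}
Indeed, replacing $\tilde H_f$ by $H_f$ in $\tilde\cL f$ costs at most $\tilde J\|\tilde H_f-H_f\|_\infty$. This is bounded by Lemma \ref{RESP}(b), applied to the shifts of $\psi_\pm$. What is left is $n(\tilde d\,\tilde\E R-d\,\E R)$. Lemma \ref{RESP}(a) applies to it, because $R(\cdot,z)$ and its first two derivatives vanish at $w=0$.

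\paragraph{The leading eigenvalue.} At a solution in $\cR$, Lemma \ref{GAUSS} gives $\Theta(f_0)=\Lambda_0(v)+O(\eps)$. For $P_\alpha^*$ in the lower range this is less than $1/2$. By (\ref{RANK}) we then have $\|\cL^r1\|_\infty<1$ for a suitable absolute constant $r$.

In the upper range $\Theta(f_0)\ge1/5$. The operator $f\mapsto\Theta(f)f_0$ has norm at most $C$, so its resolvent is uniformly bounded at distance $1/20$ or more from the points $0$ and $\Theta(f_0)$. We can thus apply to (\ref{RANK}) the perturbation theory of an isolated simple eigenvalue. It gives a real eigenvalue
\[
\Lambda=\Lambda_0(v)+O(\eps),
\]
an eigenfunction $\varphi$ with $\varphi(0)=1$, and an eigenfunctional $\nu$, such that $\Lambda^{-r}\cL^rf\to\nu(f)\varphi$ in norm. Up to errors of norm $\eps$, they are $\varphi=f_0$ and $\nu=\Theta/\Theta(f_0)$.

The functional $\nu(f)=\lim_r\Lambda^{-r}\cL^rf(0)$ is positive. Hence $|\nu(f)|\le\nu(1)\|f\|_\infty\le C\|f\|_\infty$. Since $\nu(1)\ge\nu(f_0)=1+O(\eps)$, we also get
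\begin{equation}\label{RATE}
\lim_r\chi_r^{1/r}=\lim_r\|\cL^r1\|_\infty^{1/r}=\Lambda .
\end{equation}

\paragraph{The eigenvalue is monotone.} Let $P\preceq\tilde P$ be solutions in $\cR$ at $d\le\tilde d$ in the upper range, with $(d,P)\ne(\tilde d,\tilde P)$. Then $\tau>0$ in (\ref{TAU}). We have $J\ge1$ and $\tilde J/J=(\tilde d/d)(\tilde b_2/b_2)^{n-1}\ge e^{\tau/2}$, so that $\tilde J-J\ge\tau/2$. We take $f=\varphi$ in (\ref{DIFF}) and apply $\tilde\nu$. Using (\ref{TAU}) and $H_\varphi(0)=1/16+o(1)$, we find
\[
(\tilde\Lambda-\Lambda)\,\tilde\nu(\varphi)=(1/16+o(1))(\tilde J-J)+O(\tau/n)>0 .
\]
As $\tilde\nu(\varphi)=1+O(\eps)$, this gives $\tilde\Lambda>\Lambda$.

Let $\Lambda(\alpha)$ be the eigenvalue of $P_\alpha^*$, and put $\lambda(\alpha)=-\log\Lambda(\alpha)$. We have shown that $\Lambda(\alpha)$ is strictly increasing on $[\alpha_1,\alpha_D]$. We have also shown that any other solution in $\cR$ at the same density has a larger eigenvalue.

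\paragraph{The value of $\alpha_U$.} Take $a=A(v)$ with $nv=1+\zeta/n$, where $\zeta$ ranges in a fixed compact subset of $(-\infty,5)$. By (\ref{EXP}) we have $a\le(1-\eps)A(v_D)$. Thus $P_\alpha^*$ exists and its parameter $v^*$ is at most $v_D$. By (\ref{FIX}), $A(v^*)=A(v)(1+O(\eps))$.

Now $A$ increases on $[0,v_D]$, and $A'/A=(1-\mu)/v=5-\zeta+o(1)$ uniformly for bounded $\zeta$. It follows that $v^*=v+O(\eps)$, and
\[
\Lambda(\alpha)=\Lambda_0(v)+O(\eps).
\]
Since $\Lambda_0'=n(1+o(1))$, the increasing function $\Lambda(\alpha)-1$ changes sign at a unique density $\alpha_U$, for which $v=v_U+O(\eps)$. With (\ref{EXP}) this gives the formula for $\alpha_U$. The density $\alpha_D(1-2\theta/K^2)$ corresponds to $\zeta=5-2\sqrt\theta+o(1)$, which gives the last formula of statement 5.

\paragraph{The chaotic phase.} Let $\alpha>\alpha_U$, and let $P$ be a solution of mean at least $1/3$. It lies in $\cR$ by Lemma \ref{TRAP}, so its eigenvalue exceeds $1$. By (\ref{RATE}) we can choose $r$ with $\chi_r\ge34$. Let $\rho$ be as in Lemma \ref{TWO}(c).

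Consider a pair with $D(0)>0$ and $P_t\to P$. By Lemma \ref{TWO}(b), $D(t)$ never vanishes. For large $t$ the same bound gives $D(t+r)\ge\kappa D(t)$, where $\kappa\in(0,1)$ depends only on $K$, $\alpha$ and $r$. For large $t$ we also have $D(t+r)\ge2D(t)$ whenever $D(t)\le\rho$. In each residue class modulo $r$, the distance therefore exceeds $\rho$ at some large time and stays above $\kappa\rho$ afterwards. So $P$ is chaotic, with $D_*=\kappa\rho$.

The law $P$ has an atom at $0$ and a positive mean. An independent pair thus has $D(0)>0$, and $P$ is not endogenous. This proves statement 3.

\paragraph{The stable phase.} Let $2^{K-1}\le\alpha<\alpha_U$ and $P_t\to P_\alpha^*$. The limit has $q\le2.8/n$ and $b_1\ge1/2-\eps$, so $P_t\in\cR$ for large $t$. By (\ref{DIFF}), $\|(\cL_t-\cL)f\|_\infty\to0$ whenever $\|f\|<\infty$. Applying this to $f=\cL^j1$ and telescoping, we get for each $r$
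\[
\|\cL_t\cdots\cL_{t+r-1}1-\cL^r1\|_\infty\to0 .
\]
The norm of a positive operator on bounded functions is attained at the function $1$. We cut the product in Lemma \ref{TWO}(a) into blocks of length $r$. If $\E\ell(z)^2<\infty$, we obtain
\[
\limsup_t\frac1t\log D(t)\le\inf_r\frac1r\log\|\cL^r1\|_\infty<0 .
\]
In the upper range the middle term is at most $\log\Lambda(\alpha)$, by (\ref{RATE}). If $D(0)>0$, Lemma \ref{TWO}(b,c) also gives $\liminf_t t^{-1}\log D(t)\ge r^{-1}\log(\chi_r/17)$ for every $r$. Letting $r\to\infty$ completes statement 5.

To obtain endogeny we check that $P_\alpha^*$ itself has $\E\ell(p)^2<\infty$. We have $\ell(s_F)\le\log2+|h|$. By convexity $\ell(wz)\le w\ell(z)$, and so
\[
\E h^2=d\,\E\ell(\eta)^2\le(J/n)\,\E\ell(p)^2 .
\]
Since $J/n=o(1)$, the moment $\E\ell(p)^2$ stays bounded along the orbit of $\delta_{1/2}$. Fatou's lemma passes the bound to the limit. Hence $P_\alpha^*$ is endogenous.

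Finally, let $m_r$ be the average of $\Phi_r$ over a boundary of law $P_\alpha^*$, with the tree fixed. It is a bounded martingale, with a limit $m_\infty$. Endogeny says that $\E m_r^2\to b_2(P_\alpha^*)$. For any $P_0$, the survey $\Phi_t(\bz)$ is $\Phi_r$ evaluated at independent values of law $P_{t-r}$. If $P_t\to P_\alpha^*$, the continuity of $\Phi_r$ gives
\[
\lim_t\E(\Phi_t(\bz)-m_r)^2=b_2(P_\alpha^*)-\E m_r^2 .
\]
Letting $r\to\infty$ shows that $\Phi_t(\bz)\to m_\infty$ in $L^2$. This proves statement 2 and ends the proof of the theorem. \qed

\subsection{A consequence for finite formulas}

The first transition is visible in a single run of the algorithm. Take a random formula with $N$ variables and $M=\lfloor\alpha N\rfloor$ clauses. Give the $KM$ messages $p^0(i,c)$, from variables to clauses, independent values of law $P_0$, and update them in parallel by (\ref{SP}). We measure the size of a step by
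\[
V(t)=\lim_{N\to\infty}\E\,\frac1{KM}\sum_{(i,c)}\big(p^{t+1}(i,c)-p^t(i,c)\big)^2 .
\]

\begin{corollary}
Let $K\ge K_0$, and let $P_0$ be balanced and different from $\delta_{1/2}$. Then $V(t)\to0$ for $2^{K-1}\le\alpha<\alpha_U$, while $\liminf_tV(t)>0$ for $\alpha_U<\alpha\le\alpha_D$.
\end{corollary}

\begin{proof}
The formula converges locally to the tree. Hence $V(t)=\E(\Phi_{t+1}-\Phi_t)^2$, with independent boundary values of law $P_0$ at depths $t$ and $t+1$. Below $\alpha_U$ we apply statement 2.

Above $\alpha_U$ we note that $\Phi_t$ and $\Phi_{t+1}$ are independent given the tree. So $V(t)$ is at least the sum of their mean conditional variances. This sum is $(D(t)+D(t+1))/2$ for the independent pair, and statement 3 applies.
\end{proof}

\section{Conclusions}

For large $K$ the chaotic phase observed in \cite{P} exists and begins at a sharp threshold. It is narrow, and it ends at a second sharp threshold where the distributional solution is lost. The two thresholds differ because the slope $\mu$ contains $Q'=1-4v+\cdots$, while the distance between two copies is governed by $S=1-2v+\cdots$. The functions $Q$ and $S$ determine both thresholds to all orders in $1/K$.

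Several points remain open. We have not computed $K_0$, and the theorem does not cover $K=3$, although the criteria of Lemmas \ref{RUN} and \ref{TWO} hold there. We have not treated endogeny at the single point $\alpha=\alpha_U$, nor the solutions of mean below $1/3$. In the corollary $N$ goes to infinity before $t$, so it does not describe a number of iterations that grows with $N$.

\end{document}
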